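# Shared Weather in Markovian Network Equilibrium: An Approximation Scheme with Optimal Exponent under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markovian network equilibrium, each player solves a Markov decision process whose costs depend on congestion. When the players' transitions are independent, accuracy $\epsilon$ per time step takes $O(1/\epsilon)$ runs of dynamic programming. We study randomness that all players share, such as the weather. Consider a unit population, $S$ states, $A$ actions, horizon $T$, Markov weather with $W$ values, and nondecreasing 1-Lipschitz costs. We approximate the equilibrium potential within $\epsilon$ per step in $TW^2(SA)^{O(1/\epsilon)}$ operations. For affine costs, the same algorithm gives an $\epsilon$-Wardrop equilibrium.

Our main result is that, under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. Every small fixed $\epsilon$ requires time $S^{\Omega(1/\epsilon)}$, even with two actions, one fair coin per step, a polylogarithmic horizon, and the cost $\phi(x)=x$ on every action. Under ETH, no polynomial-time algorithm approximates the equilibrium cost of these games even within a factor $S^{o(1)}$. Both lower bounds also hold when a Markov weather process adds bounded delays and does not affect movement.

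**Keywords:** Wardrop equilibrium, Markov decision process, common noise, computational complexity

## 1 Introduction

Calderone and Sastry [4] extended Wardrop equilibrium to players who solve a Markov decision process (MDP). Yu, Calderone, Li, Ratliff and Açıkmeşe [20] added quitting and heterogeneous ending times. They also showed that the equilibrium can be computed with $O(1/\epsilon)$ rounds of dynamic programming, using the Frank–Wolfe method.

Their motivating example is an aircraft flying through changing weather. Their flow constraints, however, divide the flow on each action among its outcomes in fixed proportions. This describes players with independent transitions, whereas a storm affects all aircraft together. When randomness is shared, congestion is itself random and depends on the whole weather history. Noisy costs and repeated replanning are among the directions left open in [20]. We ask how much of the efficiency of dynamic programming survives when the noise is shared.

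The equilibrium problem remains convex. Unnikrishnan and Waller [17] give a convex formulation for travelers who see the same local link states, and Perrin et al. [14] analyze fictitious play for monotone mean field games with common noise. The difficulty is size. Scenario trees grow exponentially with the horizon [16], and the bounds for stochastic dual dynamic programming grow exponentially with the state dimension, which here is $S$ [10]. For sparse stochastic packing, Cetin, Chen and Goldberg [5] avoid both growth rates. They achieve error $\epsilon T$ at a cost per decision of $f(\epsilon)$ simulations, which suggests that network equilibrium might admit a similar scheme.

Known hardness results do not exclude this. The PPAD-completeness results of [19] concern games without monotonicity. The hardness results for stochastic programming in [7, 8] use very high accuracy or decision-dependent probabilities.

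We make the following contributions. Throughout, the population has mass one and the weather is a finite Markov chain.

1. For nondecreasing $L$-Lipschitz costs, dynamic programming on $N$ sample players approximates the potential within $LT/(2N)$ in $O(NTW^2S^{2N}A^N)$ operations. For affine costs, the resulting flow has Wardrop gap at most $LT/N$.
2. Under ETH, every sufficiently small fixed error $\epsilon$ per step requires time $S^{\Omega(1/\epsilon)}$, even when all costs are $\phi(x)=x$. Sharing the noise therefore moves the factor $1/\epsilon$ into the exponent, and no scheme runs in time $f(\epsilon)\operatorname{poly}(S,A,T,W)$.
3. Under ETH, approximating the equilibrium cost of the same games within a factor $S^\delta$ requires time $S^{2^{\Omega(1/\delta)}}$, for every sufficiently small fixed $\delta$.

The potential bound in the first item uses a familiar combination of sampling and Jensen's inequality; see [3] for its use in aggregative optimization. Finite-player approximation under common noise is studied in [13].

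The lower bounds are the main new step. They use the sum-check protocol [11], with variables grouped as in [1], and fingerprints of the kind used in streaming verification [18]. Condon et al. [6] used interactive proofs to show that stochastic problems are hard to approximate, and Marx [12] used ETH to bound the exponents of approximation schemes. The obstacle here is that players are anonymous, can split fractionally, and interact only through a convex cost. Our construction distributes the verifier's memory across the population and lets congestion perform the final check.

Section 2 collects background, and Section 3 defines the game. Section 4 gives the algorithm, and Section 5 states the lower bounds. Proofs are in the Appendix. We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb F_q$ for the integers modulo a prime $q$. Logarithms have base two.

## 2 Preliminaries and background

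In a finite-horizon MDP, backward induction finds a policy that is optimal among all randomized, history-dependent policies [15].

ETH asserts that, for some $c>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{cn})$. Call a 3-CNF formula *sparse* if each variable occurs at most three times. Clauses with fewer than three literals are allowed. Apply the sparsification lemma [9], and then replace the occurrences of each variable by copies joined in a cycle of implications. This gives the following consequence of ETH:

> There is $c_0\in(0,1]$ such that satisfiability of sparse formulas with $n$ variables cannot be decided in time $O(2^{c_0n})$.

We also use the sum-check protocol. Let $F$ be a polynomial over $\mathbb F_q$ in $m$ variables, of degree at most $d$ in each. Let $H,J\subseteq\mathbb F_q$ be nonempty. Start with $\sigma=0$, and for $i=1,\dots,m$ do the following:

- A prover submits a univariate polynomial $g_i$ of degree at most $d$.
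- The verifier tests whether $\sum_{x\in H}g_i(x)=\sigma$.
- A fresh uniform $\xi_i\in J$ is announced, and $\sigma$ is replaced by $g_i(\xi_i)$.

The prover *succeeds* if every test passes and the final $\sigma$ equals $F(\xi)$.

**Lemma 1 ([11]).** *If $\sum_{x\in H^m}F(x)=0$, some prover always succeeds. Otherwise, every prover succeeds with probability at most $md/|J|$.*

## 3 Markovian network equilibrium with shared weather

The weather $\omega_1,\dots,\omega_T$ is a Markov chain on $[W]$, with a given initial law and given, possibly time-dependent, transition matrices. The players do not influence it. We write $h_t=(\omega_1,\dots,\omega_t)$ and consider only histories of positive probability.

**Game 1.** A unit population starts with distribution $p$ on $[S]$. At time $t$, everyone observes $\omega_t$. A player in state $s$ then chooses an action $a\in[A]$, and

1. uses the facility $e=e_t(s,a)$ and pays $\phi_{te}(x_{te},\omega_t)$, where $x_{te}$ is the total mass using that facility at time $t$;
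2. moves to $s'$ with probability $P_{tsas'}(\omega_t)$, by a draw independent of the other players and of the future weather.

**Assumption 1.** Each $\phi_{te}(\cdot,\omega)$ is nondecreasing and $L$-Lipschitz on $[0,1]$.

**Remark 1.** The case $W=1$, $e_t(s,a)=(s,a)$ is the game of [4]. Both extensions in [20] fit Game 1 with $ST^2+1$ states and $A+1$ actions. Record the entry and ending times in the state, and add one state for players who have left. Inactive players use a facility of cost zero. The extra action means quitting at the entry time and duplicates an ordinary action otherwise.

A *flow* assigns nonnegative numbers $y_{tsa}(h_t)$ satisfying

$$
\sum_a y_{1sa}(h_1)=p_s,\qquad
\sum_a y_{t+1,sa}(h_{t+1})=\sum_{s',a}P_{ts'as}(\omega_t)\,y_{ts'a}(h_t).
\tag{1}
$$

Its loads are $x_{te}=\sum_{(s,a):\,e_t(s,a)=e}y_{tsa}$.

A player's strategy may use the observed weather, the player's own past, and private randomness. For every strategy, the probabilities $\Pr(s_t=s,a_t=a\mid h_t)$ satisfy (1). Conversely, induction on $t$ shows that every flow arises in this way: choose action $a$ with probability proportional to $y_{tsa}(h_t)$.

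Define

$$
\Psi_t(x,\omega)=\sum_e\int_0^{x_e}\phi_{te}(u,\omega)\,du,\qquad
\Phi(y)=\mathbb E\sum_t\Psi_t(x_t,\omega_t),
$$

and let $\Phi^\star$ be the minimum of the potential $\Phi$ over flows. The *Wardrop gap* is

$$
G(y)=\max_{y'}\ \mathbb E\sum_{t,e}\phi_{te}(x_{te},\omega_t)\,(x_{te}-x'_{te}),
$$

where $y'$ ranges over flows and has loads $x'$. This is the average saving available to a player who deviates. We call $y$ an *$\epsilon$-Wardrop equilibrium* if $G(y)\le\epsilon T$, and an *equilibrium* if $G(y)=0$. The classical potential argument [2] carries over.

**Theorem 1.** *Under Assumption 1, equilibria exist and are exactly the minimizers of $\Phi$. Every flow satisfies $\Phi(y)-\Phi^\star\le G(y)$.*

*Proof.* See Appendix A.1.

We put $C^\star=2\Phi^\star/T$. When all costs are $\phi(x)=x$, this is the expected equilibrium cost per player per step.

## 4 An approximation scheme via dynamic programming

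The program above can have more than $W^T$ variables. We replace the population by a team of $N$ players who share the weather and minimize the potential of their empirical load.

For $\mathbf s\in[S]^N$ and $\mathbf a\in[A]^N$, let

$$
X_{te}(\mathbf s,\mathbf a)=\frac{|\{i:e_t(s_i,a_i)=e\}|}{N},\qquad
\mathbf P_t(\mathbf s'\mid\mathbf s,\mathbf a,\omega)=\prod_iP_{ts_ia_is_i'}(\omega).
$$

**Algorithm 1: Backward induction for the team**

1. For $t=T,\dots,1$ and every $(\mathbf s,\omega)$, compute
$$
U_t(\mathbf s,\omega)=\min_{\mathbf a}\Big\{\Psi_t(X_t(\mathbf s,\mathbf a),\omega)+\sum_{\mathbf s'}\mathbf P_t(\mathbf s'\mid\mathbf s,\mathbf a,\omega)\,\mathbb E[U_{t+1}(\mathbf s',\omega_{t+1})\mid\omega_t=\omega]\Big\},
$$
omitting the second term when $t=T$. Store a minimizer $\pi_t(\mathbf s,\omega)$.
2. Return $\pi$ and $V_N=\sum_{\mathbf s}p^{\otimes N}(\mathbf s)\,\mathbb E\,U_1(\mathbf s,\omega_1)$.

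**Algorithm 2: Forward induction along the observed weather**

1. Set $\mu_1=p^{\otimes N}$.
2. On observing $\omega_t$, output
$$
y^N_{tsa}=\sum_{\mathbf s}\mu_t(\mathbf s)\,\frac{|\{i:s_i=s,\ \pi_t(\mathbf s,\omega_t)_i=a\}|}{N}.
$$
3. Set $\mu_{t+1}(\mathbf s')=\sum_{\mathbf s}\mu_t(\mathbf s)\,\mathbf P_t(\mathbf s'\mid\mathbf s,\pi_t(\mathbf s,\omega_t),\omega_t)$, and repeat from step 2.

We count the evaluation of one integral in $\Psi_t$ as one operation.

**Theorem 2.** *Under Assumption 1, Algorithm 1 and one run of Algorithm 2 take $O(NTW^2S^{2N}A^N)$ operations. The output $y^N$ is a flow, and*

$$
\Phi^\star\le\Phi(y^N)\le V_N\le\Phi^\star+\frac{LT}{2N},\qquad G(y^N)\le LT\sqrt{2/N}.
$$

*If the costs are affine in the load, then $G(y^N)\le LT/N$.*

*Proof.* See Appendix A.2.

In particular, $N=\lceil L/\epsilon\rceil$ determines $C^\star$ within $\epsilon$. Without shared weather, Frank–Wolfe attains potential error $O(LT/N)$ by solving $N$ single-player MDPs. Algorithm 1 instead solves one MDP on their $N$-fold product.

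## 5 Lower bounds

We consider two restricted classes. In both, each state–action pair is its own facility, and Assumption 1 holds with $L=1$.

**Definition 1.** A *coin game* has two actions, and its weather consists of independent fair coins. The next state is a time-independent, deterministic function of the state, the action and the current coin. Every cost is $\phi(x)=x$, and $T\le(\log S)^4$.

**Definition 2.** A *delay game* has deterministic transitions that do not depend on the weather. Its costs are $x+b_{tsa}(\omega_t)$ with $b_{tsa}(\omega_t)\in\{0,2\}$. Its weather is a Markov chain, and $T,A,W\le(\log S)^8$.

All data are given as explicit tables.

**Theorem 3.** *Assume ETH. There are constants $\alpha,\epsilon_0,\delta_0>0$ such that the following statements hold for coin games, and also for delay games.*

*(a) For each fixed $\epsilon\in(0,\epsilon_0]$, no algorithm computes $C^\star$ within additive error $\epsilon$ in time $O(S^{\alpha/\epsilon})$.*

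*(b) For each fixed $\delta\in(0,\delta_0]$, no algorithm computes a number in $[C^\star,S^\delta C^\star]$ in time $O(S^{2^{\alpha/\delta}})$. In particular, no polynomial-time algorithm has approximation ratio $S^{o(1)}$.*

*Proof.* See Appendix A.5.

Both parts come from one construction.

**Lemma 2.** *Fix a power of two $B\ge2$, and let $n$ be sufficiently large. Take a sparse formula with $n$ variables and $Z$ satisfying assignments, a prime $q\in[n^2,2n^2]$, and an integer $r\in[n]$. Put $K=(8B)^r$. One can construct a coin game with $S=K2^{\lceil5n/B\rceil}$ states, in time $O(S^2)$, such that*

$$
C^\star\le\frac{1.01}{2K}\quad\text{if }q\mid Z,\qquad\quad
C^\star\ge\frac{0.99}{2K}\Big(\frac{10}{9}\Big)^r\quad\text{if }q\nmid Z.
\tag{2}
$$

*Proof.* See Appendix A.3.

In this game, half of the players are *provers*. Their actions are sum-check messages, and the weather supplies the challenges. A prover's state is too small to retain the challenges, so the prover must later report them. The other players are *witnesses*, each retaining a $1/B$ share of the challenges in encoded form.

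Truthful provers who pass the tests fill exactly the positions that the witnesses leave empty. If $q\nmid Z$, every prover meets a witness with constant probability. The gap is of order $1/B$, while a state holds only $O(n/B)$ bits. This gives part (a). Repetition multiplies the ratio between the two costs and reuses the same working memory, which gives part (b).

**Lemma 3.** *Each game constructed in Lemma 2 can be converted, in time $O(S^2)$, into a delay game with $S\cdot O(n^6)$ states and the same $C^\star$. No player pays a delay at its equilibrium.*

*Proof.* See Appendix A.4.

**Remark 2.** Suppose that an algorithm returns $y_t(h_t)$ on request, for a fixed $\epsilon$-Wardrop equilibrium $y$ of a coin game. By Theorem 1, the expected cost per step of $y$ lies in $[C^\star,C^\star+2\epsilon]$. The realized cost per step lies in $[0,1]$. Hence $O(\epsilon^{-2}\log S)$ sampled weather paths estimate $C^\star$ within $3\epsilon$, with failure probability at most $1/S$. Under the randomized version of ETH, part (a) therefore also applies to computing equilibrium flows online, with smaller constants.

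## 6 Conclusion

For a unit population with nondecreasing 1-Lipschitz costs and Markov weather, every fixed accuracy per step is attainable in polynomial time. Under ETH, the degree of that polynomial for approximating the potential is $\Theta(1/\epsilon)$. The lower bound holds even when the potential is a sum of squares of the flows.

Three questions remain. We do not determine the constant in the exponent. For nonaffine costs, our bound on the Wardrop gap needs $O(1/\epsilon^2)$ team members, and we do not know whether this is necessary. Finally, we have no algorithm matching Theorem 3(b): we do not know whether each fixed ratio $S^\delta$ is attainable in polynomial time for coin games.

## A Appendix

### A.1 Proof of Theorem 1

The flows form a nonempty compact polytope, and $\Phi$ is convex and continuously differentiable. By definition,

$$
G(y)=\max_{y'}\langle\nabla\Phi(y),y-y'\rangle.
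$$

Thus $G(y)=0$ is the first-order optimality condition. Taking $y'$ to be a minimizer and using convexity gives $\Phi(y)-\Phi^\star\le G(y)$. ∎

### A.2 Proof of Theorem 2

We suppress $\omega_t$ from the costs. Assumption 1 gives

$$
\Psi_t(x')\le\Psi_t(x)+\langle\phi_t(x),x'-x\rangle+\tfrac L2\|x'-x\|^2.
\tag{3}
$$

*Running time and feasibility.* At each time, the conditional expectations take $O(W^2S^N)$ operations. The minimizations take $O(NWS^{2N}A^N)$ operations, which also bounds the forward step.

Let the team start from $p^{\otimes N}$ and follow $\pi$. The weather is exogenous, so $\mu_t$ is the law of the team's state given $h_t$. Each member's conditional state–action law satisfies (1), and hence so does their average $y^N$. If $X_t$ is the team's random load, then the load of $y^N$ is $x_t=\mathbb E[X_t\mid h_t]$.

*Potential.* Jensen's inequality gives $\Phi(y^N)\le\mathbb E\sum_t\Psi_t(X_t)=V_N$.

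Now let the members follow the strategy of an equilibrium $y^\star$, using independent private randomness. Given $h_t$, their load $X_t'$ is the average of $N$ independent standard basis vectors with mean $x_t^\star$. Therefore

$$
\mathbb E[\|X_t'-x_t^\star\|^2\mid h_t]\le1/N.
$$

By (3), this team policy costs at most $\Phi^\star+LT/(2N)$. Its cost is at least $V_N$.

*Wardrop gap.* Two probability vectors have squared distance at most 2. Move a fraction $\theta\in(0,1]$ from $y^N$ toward a maximizer in the definition of $G(y^N)$. By (3),

$$
\Phi^\star\le\Phi(y^N)-\theta G(y^N)+LT\theta^2.
$$

Taking $\theta=(2N)^{-1/2}$ gives $G(y^N)\le LT\sqrt{2/N}$.

*Affine costs.* Fix a flow $y'$ and an index $i$. Replace member $i$ by an outsider who independently follows the strategy of $y'$. The other members continue to follow $\pi$, using a simulated copy of member $i$. This is a randomized, history-dependent team policy, so it costs at least $V_N$.

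Its load is $X_t+(Y_t-Y_t^i)/N$, where $Y_t$ and $Y_t^i$ indicate the facilities used by the outsider and by the simulated member. By (3),

$$
0\le\frac1N\,\mathbb E\sum_t\langle\phi_t(X_t),Y_t-Y_t^i\rangle+\frac{LT}{N^2}.
$$

Summing over $i$ gives

$$
\mathbb E\sum_t\langle\phi_t(X_t),X_t-Y_t\rangle\le LT/N.
$$

Given $h_t$, the vectors $X_t$ and $Y_t$ are independent. Since $\phi_t$ is affine, $\mathbb E\langle\phi_t(X_t),Y_t\rangle=\mathbb E\langle\phi_t(x_t),x_t'\rangle$. Since its slopes are nonnegative, Jensen's inequality gives $\mathbb E\langle\phi_t(X_t),X_t\rangle\ge\mathbb E\langle\phi_t(x_t),x_t\rangle$. Maximizing over $y'$ proves $G(y^N)\le LT/N$. ∎

### A.3 Proof of Lemma 2

All asymptotic statements refer to $n\to\infty$ with $B$ fixed.

**The polynomial.** Set

$$
\ell=\lfloor\tfrac12\log n\rfloor,\qquad k=\lceil n/(B\ell)\rceil,\qquad m=Bk,\qquad d=3\ell2^\ell,\qquad\lambda=\lfloor\log q\rfloor.
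$$

Let $H=\{0,\dots,2^\ell-1\}$ and $J=\{0,\dots,2^\lambda-1\}$, viewed as subsets of $\mathbb F_q$. Then $|J|>n^2/2$ and $md=O(n^{3/2})$.

Pad the formula with unused variables to obtain $m\ell$ variables. Identify them with the binary digits of a point in $H^m$. By interpolation on $H$, each literal is a polynomial of degree less than $2^\ell$ in one coordinate. Define

$$
F=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }v\text{ of the clause}}(1-v)\Big).
$$

Each coordinate accounts for at most $3\ell$ literal occurrences, so $F$ has degree at most $d$ in each coordinate. Also,

$$
\sum_{x\in H^m}F(x)\equiv2^{m\ell-n}Z\pmod q.
$$

Since $q$ is odd, this sum vanishes exactly when $q\mid Z$.

We arrange the $m$ sum-check challenges in a $B\times k$ matrix $\Xi$, with columns $\Xi_1,\dots,\Xi_k$. Put $M=4B$. For $z\in\{0,\dots,M-1\}$ and $f\in\mathbb F_q^B$, define

$$
R_z(f)=f_1+f_2z+\dots+f_Bz^{B-1}.
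$$

If $f\ne f'$, then $R_z(f)\ne R_z(f')$ for at least three quarters of the indices $z$.

**States.** A state consists of a clock, a work register, and a label

$$
\big((z_1,\beta_1),\dots,(z_r,\beta_r)\big)\in\big(\{0,\dots,M-1\}\times\{0,1\}\big)^r.
$$

There are $K$ labels. Initially the register is empty and the population is uniform over the labels.

The game has $r$ rounds. Round $j$ reads and changes only component $j$ of the label, which we write as $(z,\beta)$. A player is a *witness* in this round if $\beta=0$, and a *prover* if $\beta=1$. The label changes only at the last step of the round, when the register is also erased.

Each round follows a fixed schedule of input steps and coin steps. In an input step, a prover's action supplies one bit and the coin is ignored. A field element is entered as $\lambda+1$ bits, reduced modulo $q$. In a coin step, the action is ignored. A uniform element of $J$ is read from $\lambda$ coins. The transitions of witnesses always ignore their actions.

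**One round.** The transition function carries out three phases.

*Phase 1.* A prover enters the sum-check polynomials for $F$. After each polynomial, fresh coins supply its challenge. The register updates $\sigma$, raises a flag if a test fails, and then erases the polynomial and the challenge.

Meanwhile, a witness with index $z$ accumulates the $k$ values $R_z(\Xi_1),\dots,R_z(\Xi_k)$. Each new challenge updates one of them linearly.

*Phase 2.* The at most $3n$ literal occurrences are processed clause by clause. Suppose that occurrence $u$ depends on entry $(i_u,j_u)$ of $\Xi$.

The prover enters a vector $c_u\in\mathbb F_q^B$, its report of the column $\Xi_{j_u}$. The register evaluates the literal at entry $i_u$ of $c_u$ and updates the running products that define $F$. Fresh coins then supply $\gamma_u\in J$. The register adds $\gamma_uc_u$ to a vector $f$, initially zero, and erases $c_u$. At the end of the phase, the flag is raised if the computed value of $F$ differs from $\sigma$.

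Meanwhile, the witness accumulates

$$
\sum_u\gamma_uR_z(\Xi_{j_u})=R_z(f^\star),\qquad\text{where } f^\star=\sum_u\gamma_u\Xi_{j_u}.
$$

*Phase 3.* Fresh coins supply a uniform shift $\zeta\in\{0,\dots,M-1\}$, a uniform vector $\eta\in\{0,1\}^{\lambda+1}$, and a fair bit $\beta'$. For $v\in\mathbb F_q$, let $\eta(v)$ be the inner product modulo two of $\eta$ with the binary expansion of $v$. Put $z'=(z+\zeta)\bmod M$. The label component becomes:

| Player | New label component |
|---|---|
| Witness | $(z,\ \eta(R_z(f^\star)))$ |
| Prover without a flag | $(z',\ 1-\eta(R_{z'}(f)))$ |
| Prover with a flag | $(z',\ \beta')$ |

Call the $M$ pairs $(z,\eta(R_z(f^\star)))$ *marked*. The marked set depends only on the weather in this round, and it contains exactly half of all pairs.

**Size.** A round takes $O((md+nB)\log n)$ steps, which we pad with idle steps to exactly $n^2$. Put $T_0=rn^2$ and $T=100T_0$. After step $T_0$, the clock stops. Every player then remains in one of $K$ absorbing states, one for each label.

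A prover's register needs $O((d+B)\log q)=o(n)$ bits. A witness's register needs

$$
(k+O(1))(\lambda+1)\le(4+o(1))\,n/B
$$

bits. The clock needs $O(\log n)$ bits. Adding unreachable states therefore gives exactly $S=K2^{\lceil5n/B\rceil}$ states.

Each transition is computable in time polynomial in $n$, so the table can be written in time $O(S^2)$. Also $T\le100n^3\le(\log S)^4$. Thus this is a coin game, and

$$
C^\star=\min_y\frac1T\,\mathbb E\sum_{t,s,a}y_{tsa}^2.
\tag{4}
$$

**The case $q\mid Z$.** Let every prover use the successful strategy of Lemma 1 and report the true columns. This strategy is available because players observe the weather history. No flag is raised, and $f=f^\star$.

In each round, the witness indices map bijectively onto the marked pairs, and the prover indices map bijectively onto the unmarked pairs. Each round therefore permutes the labels. The population always occupies $K$ distinct states, with mass $1/K$ in each.

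Each of the first $T_0$ steps costs at most $1/K$. Afterwards, splitting evenly between the two actions costs $1/(2K)$ per step. By (4), $C^\star\le1.01/(2K)$.

**The case $q\nmid Z$.** Fix any flow, and follow one player using its strategy. Condition on the initial label and on everything that happened before round $j$. We claim that a prover finishes this round on a marked pair with probability at least $1/3$.

First we bound the probability that the prover ends Phase 2 with no flag and with $f=f^\star$. There are two ways this can happen.

- All reported columns are true. The absence of a flag then means success in the sum-check protocol. By Lemma 1, this event has probability at most $md/|J|$.
- Some reported column is false. Let $u$ be the last false report. Then $\sum_{v\le u}\gamma_v(c_v-\Xi_{j_v})=0$. For each fixed $u$, the coefficient $\gamma_u$ is drawn after $c_u$ is entered. If $c_u$ is false, at most one value of $\gamma_u$ makes this sum zero. A union bound over $u$ gives probability at most $3n/|J|$.

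The total is $O(n^{-1/2})$, which is at most $1/9$ for large $n$.

Outside this event, the prover either has a flag or has $f\ne f^\star$. A flagged prover lands on a marked pair with probability $1/2$. For an unflagged prover with $f\ne f^\star$, the index $z'$ is uniform and independent of Phases 1 and 2. Hence $R_{z'}(f)\ne R_{z'}(f^\star)$ with probability at least $3/4$. In that case $\eta$ distinguishes the two values with probability $1/2$, and the prover then lands on a marked pair. The claim follows from $\frac89\cdot\frac38=\frac13$.

Give a pair weight $w_j=4/3$ if it is marked in round $j$, and weight $w_j=2/3$ otherwise. Under the same conditioning, the expected weight of the player's new pair is $4/3$ for a witness and at least $8/9$ for a prover.

Give a final label the weight $w=\prod_jw_j$. The player's roles are fixed by the initial label, and they are independent and uniform. Conditioning successively on the rounds and then averaging over the roles gives

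$$
\mathbb E\,w(\text{final label})\ge\Big(\frac12\cdot\frac43+\frac12\cdot\frac89\Big)^r=\Big(\frac{10}9\Big)^r.
$$

The vector $w\in\mathbb R^K$ depends only on the weather. Since half of the pairs are marked in each round, for every weather history we have

$$
\|w\|^2=K\Big(\frac12\cdot\frac{16}9+\frac12\cdot\frac49\Big)^r=K\Big(\frac{10}9\Big)^r.
$$

Let $\nu$ be the distribution of the final label given $h_{T_0}$. Then $\mathbb E\langle\nu,w\rangle\ge(10/9)^r$, and the Cauchy–Schwarz inequality yields

$$
\mathbb E\|\nu\|^2\ge\frac1K\Big(\frac{10}9\Big)^r.
$$

Each of the last $0.99T$ steps costs at least $\|\nu\|^2/2$, since there are two actions. Substitution in (4) proves (2). ∎

### A.4 Proof of Lemma 3

We let each player choose the coin value used in its own transition, and use a checksum to penalize false choices.

Choose a prime $q'\in[20T_0,40T_0]$. For $t\le T_0$, the new weather is $\Omega_t=(\omega_t,\rho_t,\kappa_t)$. Here $\omega_t\in\{0,1\}$ is the original coin, $\rho_t$ is a fresh uniform element of $\mathbb F_{q'}$, and

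$$
\kappa_t=\omega_{t-1}+\rho_{t-1}\rho_t+\kappa_{t-1}\rho_t^2,\qquad\Omega_0=(0,0,0).
\tag{5}
$$

After time $T_0$, the weather stays constant. This is a Markov chain.

A new state is an old state together with a triple $\hat\Omega$, initially zero. An action is a triple $(a,\hat\omega,\hat\rho)$. For $t\le T_0$, the old state moves according to $a$ and $\hat\omega$. The stored triple is updated by (5), using the reported values and the previous stored triple. These steps have no delays.

For $t>T_0$, states stay constant. The delay is zero if $\hat\Omega=\Omega_{T_0}$ and the action has $(\hat\omega,\hat\rho)=(0,0)$. Otherwise the delay is two.

Movement is deterministic and independent of the weather. We have $W=2q'^2=O(n^6)$ and $A=4q'$, and there are $SW$ states. Thus this is a delay game of the stated size. Its tables have $S\operatorname{poly}(n)$ entries and can be written in time $O(S^2)$.

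Lift the equilibrium of the coin game by reporting truthfully and using the two undelayed actions after time $T_0$. The lifted flow has the same potential. We show that it is an equilibrium.

Suppose that $\hat\Omega_{t-1}\ne\Omega_{t-1}$. Equality at time $t$ requires $\hat\rho_t=\rho_t$. By (5), $\rho_t$ must then be a root of a nonzero polynomial of degree at most two, determined before $\rho_t$ is drawn. This has probability at most $2/q'$.

Conditional on a first false report, the discrepancy therefore survives through time $T_0$ with probability at least $1-2T_0/q'\ge0.9$. The expected delay is at least $0.9\cdot2\cdot0.99T>T$. Continuing truthfully with undelayed actions costs at most $T$, since loads are at most one. A false report is therefore never optimal. A truthful player also gains nothing from a delayed action after time $T_0$.

The remaining strategies are strategies of the coin game with additional independent randomness $\rho_t$. None improves on the lifted equilibrium. The potential is strictly convex, so this equilibrium is unique. ∎

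### A.5 Proof of Theorem 3

Given a sparse formula with sufficiently large $n$, choose $n+1$ distinct primes in $[n^2,2n^2]$. They exist by the prime number theorem and can be found in polynomial time. Since $0\le Z\le2^n$, all of them divide $Z$ exactly when the formula is unsatisfiable. It therefore suffices to distinguish the two cases of (2) for each prime.

For both choices of $r$ below, the coin game and the delay game have at most $2^{7n/B}$ states for large $n$. They can be constructed in time $O(2^{14n/B})$. We take $\epsilon_0$ and $\delta_0$ small enough that the values of $B$ below are at least $28/c_0$. Construction then takes time $O(2^{c_0n/2})$. Set $\alpha=c_0/11200$.

*(a)* Let $r=1$, and let $B$ be the largest power of two not exceeding $1/(400\epsilon)$. The bounds in (2) differ by

$$
\frac{1.1-1.01}{16B}>\frac1{200B}\ge2\epsilon,
$$

so an estimate within $\epsilon$ distinguishes the cases. Since $1/\epsilon<800B$, the supposed algorithm takes time

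$$
O\big(2^{(7n/B)\cdot800B\alpha}\big)=O(2^{c_0n/2}).
$$

*(b)* Define $B$ by $\log(8B)=\lfloor1/(50\delta)\rfloor$, and put

$$
r=\Big\lceil\frac{n}{B\log(8B)}\Big\rceil.
$$

Then $K\le8B\,2^{n/B}$, which gives the stated bound on the number of states. Also,

$$
S^\delta\le2^{7\delta n/B}\le2^{0.14r}.
$$

Since $\log(10/9)>0.15$, the ratio of the two bounds in (2) exceeds $2^{0.14r}$ for large $n$. An $S^\delta$-approximation therefore distinguishes the cases.

We have $B\ge2^{1/(50\delta)-4}$ and $\alpha\le1/100$. Hence

$$
\frac7B\,2^{\alpha/\delta}\le112\cdot2^{-1/(100\delta)}\le\frac{c_0}2
$$

when $\delta_0$ is small enough. The supposed algorithm again takes time $O(2^{c_0n/2})$.

In either case, the $n+1$ calls decide satisfiability in time $\operatorname{poly}(n)\,2^{c_0n/2}=O(2^{c_0n})$, contradicting ETH. For the last assertion of (b), choose $\delta$ so that $2^{\alpha/\delta}$ exceeds the degree of the proposed polynomial running time. ∎
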